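# Genetic Covariance without Sparsity: Estimation and Inference up to the Undetectable Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic covariance summarizes how two traits share their genetic basis. Wang, Li and Li (2021) estimate it under sparse generalized linear models, with a second-order error that grows with the numbers of causal variants. We show that the error need only depend on effects that neither study can detect. Suppose the genome consists of independent linkage disequilibrium (LD) blocks and the links are analytic, as the linear, logistic and probit links are. Our estimator is then asymptotically linear, apart from a bias whose leading term is proportional to the additive covariance of the blocks undetected for both traits. The links may be unknown, the number of variants is unrestricted, and every variant may be causal for both traits. A lower bound shows that this bias cannot be removed in high dimensions. Under arbitrary LD, the same construction replaces the product of estimation errors in the earlier theorem by the product of the effects missed in variable selection.

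## 1 Introduction

Complex traits are often influenced by the same genetic variants, and genome-wide association studies (GWAS) allow the extent of this sharing to be measured. The traits tend to be highly polygenic. Large studies detect thousands of loci, and much of the remaining signal is spread thinly over the genome (Boyle et al., 2017). A theory of shared genetic effects should allow for both features.

Let $x\in\mathbb R^p$ be a row vector of centered genotypes, and let $y,z$ be two traits. Their genetic covariance is

$$I^*=\mathrm{Cov}\{f^*(x),g^*(x)\},\qquad f^*(x)=E[y\mid x],\quad g^*(x)=E[z\mid x].$$

Wang, Li and Li (2021), henceforth WLL, study the models $f^*(x)=f(\beta_0+x\beta)$ and $g^*(x)=g(\gamma_0+x\gamma)$, with known links and sparsities $s_\beta,s_\gamma$. For sample sizes of order $n_y,n_z$ and $n=\min(n_y,n_z)$, their Theorem 1 gives the error rate

$$\frac1{\sqrt n}+\frac{\sqrt{s_\beta s_\gamma}\,\log p}{\sqrt{n_yn_z}},\tag{1}$$

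with asymptotic normality when the second term is negligible.

Three obstacles prevent an extension to polygenic traits. First, each detected variant can contribute shrinkage bias, and there may be nearly $n$ such variants. Second, removing the shrinkage is not enough, because a nonlinear fit with $d$ coefficients can still have bias of order $d/n$. Third, undetected variants change the link. A logistic trait is generally not logistic given only the detected variants.

### 1.1 Related literature

Guo et al. (2019) give minimax rates for the inner product of two sparse regression vectors. For the closely related problems of treatment effects and regression coefficients, root-$n$ estimation is possible when the sparser of two regressions has $o(\sqrt n/\log p)$ nonzero coefficients (Bradic et al., 2019; Bellec and Zhang, 2022; Liu et al., 2023). For general learners, Gu (2026) obtains a remainder equal to the product of two approximation errors plus the squared stochastic error of the learner; see also Gu et al. (2026) and Hu and Simchi-Levi (2026). None of these bounds gives even consistency when both traits have a substantial dense background and $p\gg n$.

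Moment methods allow dense effects but restrict $p$, typically to $p=O(n)$ for the root-$n$ rate (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Chen et al., 2024).

We use several existing ideas.

- Our selection rule follows Cai and Tan (2015). For a different functional of two Gaussian sequences, they estimate a coordinate's contribution whenever either observation is large.
- Fitting the two regressions on separate samples follows Newey and Robins (2018).
- Higher-order corrections go back to Robins et al. (2008); see Chernozhukov and Shi (2026) for a recent version. Unbiased estimation of polynomial and Taylor terms is used by Kong and Valiant (2018), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026).
- We choose the link by a median tournament in the spirit of Lugosi and Mendelson (2020).

### 1.2 Contributions

Theorem 1 removes sparsity for nonlinear traits with independent LD blocks. A block that is detectable for either trait does not enter the error bound, however many such blocks there are. Blocks well below the detection level enter through their *signed* covariance, up to a third-order term. Root-$n$ inference can therefore hold when all $p\gg n$ variants affect both traits. Theorem 4 gives a matching lower bound.

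Theorem 2 treats arbitrary LD. It refines (1) and recovers it, subject to a logarithmic margin in the sparsity. Both upper bounds follow from Theorem 3, which assumes no model for the traits. The main tool is a series for the solution of a nonlinear score equation whose terms can be estimated without bias. It works with $n/\log^{10}n$ variants of unknown joint distribution.

Section 2 describes the method, Section 3 states the results, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

**Notations.** Put $\ell=\lceil\log n\rceil$, $n_{\max}=\max(n_y,n_z)$ and $[p]=\{1,\dots,p\}$. The Euclidean norm is $\|\cdot\|$. For functions of a new observation, $\|\cdot\|_q$ is the $L_q$ norm and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. Constants $c,C$ depend only on those in the assumptions and on the tuning constants. Limits are taken as $n\to\infty$, and $O_p,o_p$ statements are uniform over the stated classes.

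## 2 Construction of the estimator and its confidence interval

### 2.1 Splitting the sample and selecting variants

Traits $y$ and $z$ are recorded on $2n_y$ and $2n_z$ individuals. Individuals are independent draws from one population. The two groups may overlap in any way that is fixed by design.

Halve each of the three sets of individuals with $y$ only, $z$ only, and both traits. We ignore rounding. One half gives evaluation sets $\mathcal I_y,\mathcal I_z$ of sizes $n_y,n_z$, and we put $N=|\mathcal I_y\cup\mathcal I_z|$. In the other half, divide the individuals with both traits equally between the traits. This gives *disjoint* training samples of sizes at least $n_y/2$ and $n_z/2$. Cut each into four equal parts, called selection, pilot, check and correction.

The selection parts produce sets $T_y,T_z\subseteq[p]$ with

$$|T_y|\le n_y/\ell^{10},\qquad |T_z|\le n_z/\ell^{10}.\tag{2}$$

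A set that violates (2) is replaced by the empty set. Throughout, $c_1$ is a sufficiently large constant.

*Block rule.* Let $B_1,\dots,B_L$ partition $[p]$, and let the subscript $[k]$ denote restriction to $B_k$. Put

$$\lambda_k^2=c_1\,\frac{|B_k|\,\ell^{10}+\log p}{n}.$$

Select block $k$ if $\lambda_k\le1$ and the sample mean of $x_{[k]}y$ or of $x_{[k]}z$ has norm above $\lambda_k$. Set $T_y=T_z=U$, the union of the selected blocks.

*Lasso rule.* Given the penalized estimates $\hat\beta,\hat\gamma$ of WLL, set $T_y=\{j:|\hat\beta_j|>\sqrt{\log p/n_y}\}$, and define $T_z$ in the same way.

### 2.2 Nearly unbiased fitting of the working models

Fix $C_0\ge1$ and a positive nonincreasing function $\omega$. Call a link $h$ *$K$-regular* if

$$|h(0)|\le C_0,\qquad h'(t)\ge\omega(|t|),\qquad \sup_t|h^{(k)}(t)|\le C_0^k\,k!\quad(1\le k\le K+1).$$

For $k=K+1$, the bound is read as a Lipschitz condition on $h^{(K)}$. Call $h$ *analytic* if the bounds hold for all $k$. We either fix $K\ge1$, or use analytic links and take $K=\ell$.

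Let $\mathcal L$ be the class of the same form with $C_0$ replaced by $2C_0^3$ and $\omega(t)$ by $\omega(t+2C_0^{3/2})/2$. By Chebyshev's inequality, $\mathcal L$ contains $t\mapsto Eh(t+W)$ for every $h$ as above and every $W$ with $EW^2\le C_0^3$.

The method takes finite lists $\mathcal H_y,\mathcal H_z\subset\mathcal L$ of log-cardinality at most $C\ell^3$. Two choices are useful for analytic links.

- The *net list* is a smallest subset of $\mathcal L$ that approximates every member within $1/n$ on $[-\ell,\ell]$. It needs no knowledge of the link.
- For a known link $f$, the *Gaussian list* consists of $t\mapsto Ef(t+\sqrt\nu\,\zeta)$, where $\zeta\sim N(0,1)$ and $\nu\in[0,C_0^3]$ is a multiple of $1/n$.

We describe the fit $\hat F$ for $y$. The fit $\hat G$ for $z$ is constructed in the same way. Let $w=(1,x_{T_y})$, $R=2C_0^2$ and $\theta=\ell^{-3}$.

**Pilot.** For each $h\in\mathcal H_y$, start at $b=0$ and make one pass through the pilot part with

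$$b\leftarrow\Pi\big[b+(\ell^2/n_y)\,w_i^\top\{y_i-h(w_ib)\}\big],$$

where $\Pi$ projects onto the ball of radius $R$. Call the result $\hat b_h$, and put $a_k(x)=h^{(k)}(w\hat b_h)/k!$. The link *passes the check* if the mean of $w^\top(y-a_0)$ over the check part has norm at most $\theta$.

**Correction.** Let $D=\lceil c_1\ell\rceil$, and let $J$ be the smallest odd integer above $c_1\ell^3$. Cut the correction part into $J(2D+1)+D$ folds of size $m\asymp n_y/\ell^4$. For a sufficiently small constant $\eta>0$, one observation defines the multilinear maps

$$\Gamma_0=\eta w^\top(y-a_0),\qquad \Gamma_1[u]=u-\eta a_1w^\top wu,$$

$$\Gamma_k[u_1,\dots,u_k]=-\eta a_kw^\top\prod_{l=1}^k(wu_l)\qquad(2\le k\le K).$$

The equation $\delta=\sum_kE\Gamma_k[\delta,\dots,\delta]$ says that the population score, expanded to order $K$, vanishes at $\hat b_h+\delta$. We expand its solution as in Lagrange inversion and use a different fold for each factor.

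Take $D$ folds, and let $\Gamma_k^{(i)}$ be the average over fold $i$. For an integer interval $A\subseteq\{1,\dots,D\}$ with first element $i$, define recursively

$$\hat\delta_A=\sum_{k=0}^K\ \sum_{(A_1,\dots,A_k)}\Gamma_k^{(i)}[\hat\delta_{A_1},\dots,\hat\delta_{A_k}].\tag{3}$$

The inner sum runs over all ways of cutting $A\setminus\{i\}$ into $k$ consecutive nonempty intervals. The term $k=0$ occurs only for $A=\{i\}$. For example, when $K\ge2$,

$$\hat\delta_{\{1,2,3\}}=\Gamma_1^{(1)}\Gamma_1^{(2)}\Gamma_0^{(3)}+\Gamma_2^{(1)}[\Gamma_0^{(2)},\Gamma_0^{(3)}].$$

If $h$ passes the check, set

$$\hat F_h=a_0+\sum_{j=1}^D\sum_{k=1}^K\ \sum_{(A_1,\dots,A_k)}a_k\prod_{l=1}^k(w\hat\delta_{A_l}),\tag{4}$$

where the intervals now cut $\{1,\dots,j\}$. Otherwise set $\hat F_h=a_0$. Both (3) and (4) can be evaluated in polynomial time by dynamic programming over intervals.

**Choice of link.** In each of $J$ groups of $2D+1$ folds, compute two independent copies $\hat F_h',\hat F_h''$. Let $\hat R_{h,j}$ be the mean of $(y-\hat F_h')(y-\hat F_h'')$ over the remaining fold of group $j$. The product of two copies measures the bias of a fit without charging for its variance. Choose

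$$\hat h\in\arg\min_h\ \max_{h'}\ \operatorname{median}_j(\hat R_{h,j}-\hat R_{h',j}),$$

and compute $\hat F=\hat F_{\hat h}$ on the $D$ unused folds.

### 2.3 The estimator and the interval

The last step is that of WLL, applied to the new fits. Put

$$\hat\mu_f=\frac1N\sum_{i\in\mathcal I_y\cup\mathcal I_z}\hat F(x_i)+\frac1{n_y}\sum_{i\in\mathcal I_y}\{y_i-\hat F(x_i)\},$$

and define $\hat\mu_g$ in the same way. With $\hat F_i^c=\hat F(x_i)-\hat\mu_f$ and $\hat G_i^c=\hat G(x_i)-\hat\mu_g$, let

$$\hat\Delta_i=\frac{\hat F_i^c\hat G_i^c}{N}+\frac{\{y_i-\hat F(x_i)\}\hat G_i^c}{n_y}\mathbf 1(i\in\mathcal I_y)+\frac{\{z_i-\hat G(x_i)\}\hat F_i^c}{n_z}\mathbf 1(i\in\mathcal I_z).\tag{5}$$

Summing over $\mathcal I_y\cup\mathcal I_z$, we set

$$\hat I=\sum_i\hat\Delta_i,\qquad \hat\sigma^2=\sum_i(\hat\Delta_i-\hat I/N)^2,\qquad CI(\alpha)=\hat I\pm z_{1-\alpha/2}\hat\sigma.\tag{6}$$

**Algorithm 1.**

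1. Split the sample and select $T_y,T_z$.
2. For each trait and each listed link, compute and check the pilot.
3. Choose the links and compute $\hat F,\hat G$ by (3) and (4).
4. Report (6).

## 3 Asymptotic normality, robustness and optimality

**Assumption 1.** The vector $x$ has mean zero and sub-Gaussian norm at most $C_0$. The eigenvalues of its covariance $\Sigma$ lie in $[C_0^{-1},C_0]$.

**Assumption 2.** The traits have sub-Gaussian norms at most $C_0$.

**Assumption 3.** We have $f^*(x)=f(\beta_0+x\beta)$ and $g^*(x)=g(\gamma_0+x\gamma)$. The links are $K$-regular, and $\|(\beta_0,\beta)\|,\|(\gamma_0,\gamma)\|\le C_0$.

The case $K=1$ corresponds to the smoothness required by WLL. The positive derivative and the norm bound are not among their displayed assumptions, but they are the usual conditions for the lasso rate in these models (Negahban et al., 2012). The linear, logistic and probit links are analytic, by Cauchy's estimates.

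For $U\subseteq[p]$, let

$$F_U=E[y\mid x_U],\qquad G_U=E[z\mid x_U],\qquad I(U)=\mathrm{Cov}(F_U,G_U).$$

Let $\Delta_i$ be (5) with $(F_U,G_U,Ey,Ez)$ in place of $(\hat F,\hat G,\hat\mu_f,\hat\mu_g)$, and put $I_n(U)=\sum_i\Delta_i$. Given $U$, this is a sum of independent terms with mean $I(U)$ and variance $\sigma^2(U)\le C/n$. We have $I([p])=I^*$, and $I_n([p])$ is the oracle statistic of WLL.

### 3.1 Correctly specified models

For block $k$, define

$$\kappa_k=\beta_{[k]}^\top\Sigma_{[k]}\gamma_{[k]},\qquad \pi_k=\|\beta_{[k]}\|\,\|\gamma_{[k]}\|,\qquad q_k=\max(\|\beta_{[k]}\|,\|\gamma_{[k]}\|).$$

For a sufficiently large constant $c_2$, the blocks that are weak and very weak for *both* traits are

$$\mathcal W=\{k:q_k\le c_2\lambda_k\},\qquad \mathcal W_0=\{k:q_k\le\lambda_k/c_2\}.$$

We measure the undetectable covariance by

$$\mathcal E=\Big|\sum_{k\in\mathcal W_0}\kappa_k\Big|+\sum_{k\in\mathcal W\setminus\mathcal W_0}\pi_k+\sum_{k\in\mathcal W_0}\pi_kq_k .$$

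**Theorem 1.** *Suppose Assumptions 1–3 hold with analytic links, and $x_{[1]},\dots,x_{[L]}$ are independent. Use the block rule and the net lists, and let $\mathcal V$ be the set of unselected blocks. Then $P(\mathcal W_0\subseteq\mathcal V\subseteq\mathcal W)\to1$, and*

$$\hat I-I^*=I_n(U)-I(U)-c_U\sum_{k\in\mathcal V}\kappa_k+O\Big(\sum_{k\in\mathcal V}\pi_kq_k\Big)+o_p(n^{-1/2}),\tag{7}$$

*where $0<c_U\le C_0^2$. In particular,*

$$\hat I-I^*=O_p(n^{-1/2}+\mathcal E).$$

*If $n\sigma^2(U)$ is bounded away from zero in probability, then $\{\hat I-I(U)\}/\hat\sigma\overset{d}{\to}N(0,1)$. If also $\mathcal E=o(n^{-1/2})$, then $P\{I^*\in CI(\alpha)\}\to1-\alpha$.*

*When the links are known and $\max_k\lambda_k=o(n^{-1/4})$, the same conclusions hold with the Gaussian lists.*

There is no condition on $s_\beta$, $s_\gamma$ or $p$. With the Gaussian lists the method takes polynomial time, counting a one-dimensional Gaussian average as one operation.

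For an example, take independent standardized variants, $n_y=n_z$, $p\ge n^2$ and $\log p\le n^{0.05}$. Let $n^{0.9}$ variants have effects $\pm n^{-0.45}$ on both traits, with arbitrary signs. Let all other variants have effects $\pm p^{-1/2}$ on both traits, with concordant and discordant signs balanced to within $O(\sqrt p)$. Then $\mathcal E=O(p^{-1/2})$, so $\hat I$ is root-$n$ consistent with negligible bias. Here $s_\beta=s_\gamma=p$. Even without the dense background, (1) would be of order $n^{-0.1}\log p$, and replacing $\sqrt{s_\beta s_\gamma}$ by $\min(s_\beta,s_\gamma)$ would not help.

The variance condition holds if $\mathrm{Var}(F_U)$, $\mathrm{Var}(G_U)$ and the smallest eigenvalue of $\mathrm{Cov}\{(y,z)\mid x\}$ are bounded away from zero. Without it, replacing $\hat\sigma$ by $\max(\hat\sigma,c/\sqrt n)$ keeps the asymptotic coverage at least $1-\alpha$.

The next result requires no independence among the variants. Put

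$$t_y=\{(|T_y|+1)\ell^2/n_y\}^{(K+1)/2},$$

and define $t_z$ in the same way. For analytic links, (2) gives $t_y,t_z\le1/n$ for large $n$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and take $\mathcal H_y=\{f\}$, $\mathcal H_z=\{g\}$. For any selection rule with $\|\beta_{T_y^c}\|+\|\gamma_{T_z^c}\|=o_p(1)$,*

$$\hat I=I_n([p])+O_p\Big\{\Big(\|\beta_{T_y^c}\|+t_y+\frac{\ell^2}{\sqrt{n_y}}\Big)\Big(\|\gamma_{T_z^c}\|+t_z+\frac{\ell^2}{\sqrt{n_z}}\Big)\Big\}+o_p(n^{-1/2}).\tag{8}$$

*In particular, use the lasso rule with estimates satisfying $\|\hat\beta-\beta\|=O_p(\sqrt{s_\beta\log p/n_y})$ and $\|\hat\gamma-\gamma\|=O_p(\sqrt{s_\gamma\log p/n_z})$. If $s_\beta\log p\le n_y/\ell^{11}$ and $s_\gamma\log p\le n_z/\ell^{11}$, then*

$$\hat I=I_n([p])+O_p\Big(\frac{\sqrt{s_\beta s_\gamma}\log p}{\sqrt{n_yn_z}}\Big)+o_p(n^{-1/2}).$$

Thus the rate and limiting variance of WLL are retained. For analytic links, the selected coefficients no longer contribute to the remainder. If selection misses no causal variant, the remainder is negligible for sets as large as (2) permits.

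### 3.2 Mis-specified models

Let $U\supseteq T_y\cup T_z$ be a set of any size, and put

$$e_y=\min_{h\in\mathcal H_y}\ \min_{\|b\|\le R}\|F_U-h(wb)\|_2,\qquad \epsilon_y=e_y+t_y+\rho_y+\frac{\ell^2}{\sqrt{n_y}}.$$

Here $\rho_y=\ell^{-1/2}n_y^{-1/4}$ if $|\mathcal H_y|>1$, and $\rho_y=0$ otherwise. Define $e_z$ and $\epsilon_z$ in the same way.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $T_y,T_z,U$ be nonrandom, let (2) hold, and suppose $\epsilon_y+\epsilon_z\to0$. Then*

$$\hat I=I_n(U)+O_p(\epsilon_y\epsilon_z)+o_p(n^{-1/2}),\qquad n\{\hat\sigma^2-\sigma^2(U)\}=o_p(1).$$

*If $\epsilon_y\epsilon_z=o(n^{-1/2})$ and $\liminf n\sigma^2(U)>0$, then $\{\hat I-I(U)\}/\hat\sigma\overset{d}{\to}N(0,1)$.*

By uniformity, the theorem applies conditionally to sets chosen from the selection parts. Only the regressions on $x_U$ need to be close to the working models. This also gives a version of Theorem 1 without blocks.

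**Corollary 1.** *Suppose Assumptions 1–3 hold with analytic links and Gaussian $x$. Use the net lists and any selection rule with $T_y=T_z=U$ satisfying (2). Then, for some $0<c_U\le C_0^2$,*

$$\hat I-I^*=I_n(U)-I(U)-c_U\,\mathrm{Cov}(x\beta,x\gamma\mid x_U)+o_p(n^{-1/2}).$$

### 3.3 The undetectable covariance cannot be estimated

Let $\mathcal P(r)$ consist of the models with $x\sim N(0,I_p)$, blocks of size one, identity links, zero intercepts, $\|\beta\|,\|\gamma\|\le2$ and $\mathcal E\le r$. Their errors are Gaussian and independent of $x$, with covariance eigenvalues in $[1,2]$.

**Theorem 4.** *There is $c>0$ such that the following holds. Let $p\ge4$, $\log p=o(n)$ and $0\le r\le c\min(1,\sqrt p/n_{\max})$. For any overlap between the samples and all large $n$,*

$$\inf_{\tilde I}\ \sup_{P\in\mathcal P(r)}P\{|\tilde I-I^*|\ge c(n^{-1/2}+r)\}\ge1/4 .$$

In this range, the minimax rate over the models of Theorem 1 with $\mathcal E\le r$ is therefore $n^{-1/2}+r$, provided their constants admit $\mathcal P(r)$. The estimator attains it without knowing $r$. When $p\ge n_{\max}^2$, the range contains every $r\le c$.

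## 4 Discussion

With independent LD blocks, the difficulty of estimating genetic covariance comes from correlated effects that are weak in both studies. The number of causal variants, shared or not, need not limit inference. The covariance $I(U)$ of the detected blocks is estimable at the root-$n$ rate for every architecture.

The results have limitations. The logarithmic exponents are far too large for direct use, and we report no numerical experiments. Theorem 1 assumes known, exactly independent blocks, and its detection level is set by the smaller study. Theorem 2 recovers (1) in probability, without the exponential tail of WLL, and requires a logarithmic margin in the sparsity. Under arbitrary LD it complements the bounds based on $\min(s_\beta,s_\gamma)$ and does not replace them.

## Supplementary Material

Throughout, $n$ is sufficiently large. Sections S1–S3 concern trait $y$, with $d=|T_y|+1$ and $F=F_U$. By Jensen's inequality, $F$ is sub-Gaussian with bounded norm.

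### S1 Preliminaries

Assumption 1 and Hölder's inequality give

$$\Big\|\prod_{l=1}^k(wu_l)\Big\|_8\le(C\sqrt k)^k\prod_l\|u_l\|,\qquad \|E[w^\top\phi]\|\le C\|\phi\|_2.\tag{S1}$$

Let $h\in\mathcal L$ and $\|b\|\le R+1$. For a unit vector $u$ and a large constant $R'$,

$$E[(wu)^2\mathbf 1(|wb|\le R')]\ge C_0^{-1}-CP(|wb|>R')^{1/2}\ge(2C_0)^{-1}.$$

Hence

$$cI\preceq E[h'(wb)w^\top w]\preceq CI.\tag{S2}$$

The score $S_h(b)=E[w^\top\{y-h(wb)\}]$ is therefore $C$-Lipschitz. Integrating (S2) along a segment in the ball of radius $R+1$ gives

$$(b-b')^\top\{S_h(b')-S_h(b)\}\ge c\|b-b'\|^2.\tag{S3}$$

We also use Bernstein's inequality with a net of the sphere (Vershynin, 2018). Suppose $m'$ i.i.d. vectors in $\mathbb R^{d'}$ have all unit projections of sub-exponential norm at most $C$, and $d'+t\le Cm'$. Then their mean is within $C\sqrt{(d'+t)/m'}$ of its expectation with probability at least $1-2e^{-t}$.

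Apply this conditionally on the pilots, with $t=\log|\mathcal H_y|+\ell$. By (2), with probability tending to one, every check statistic is within $\theta/2$ of $S_h(\hat b_h)$. We work on this event. A link that passes has $\|S_h(\hat b_h)\|\le3\theta/2$, and a link that fails has $\|S_h(\hat b_h)\|>\theta/2$.

### S2 The series correction

Condition on the pilot and check parts. Let $\bar F_h$ be the expectation of $\hat F_h$ over its folds, and put $\xi_h=\hat F_h-\bar F_h$.

**Lemma 1.** *For every $h\in\mathcal H_y$ and $\psi\in L_2$,*

$$\|\bar F_h\|_8\le C,\qquad E\|\xi_h\|_8^2\le C\theta^2,\qquad E\langle\xi_h,\psi\rangle^2\le C\|\psi\|_2^2/m.\tag{S4}$$

*If $h$ passes the check, there is $\delta$ with $\|\delta\|\le C\|S_h(\hat b_h)\|$ such that $P_\delta=\sum_{k=0}^Ka_k(w\delta)^k$ satisfies*

$$E[w^\top(y-P_\delta)]=0,\qquad \|\bar F_h-P_\delta\|_2\le1/n.\tag{S5}$$

*Proof.* If $h$ fails, then $\xi_h=0$ and $\|a_0\|_8\le C$. Suppose it passes.

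*Step 1: a submultiplicative norm.* Let $\bar\Gamma_k=E\Gamma_k$, with its multilinear operator norm. Let $V_k^2$ be the largest variance of $v^\top\Gamma_k[u_1,\dots,u_k]$ over unit vectors $v,u_1,\dots,u_k$. By (S1), (S2) and the choice of $\eta$, there is $c_*\in(0,1/2)$ such that

$$\|\bar\Gamma_0\|\le C\theta,\qquad \|\bar\Gamma_1\|\le1-2c_*,\qquad V_0,V_1\le C,$$

$$\|\bar\Gamma_k\|,\ V_k\le(C\sqrt\ell)^{k+1}\qquad(2\le k\le K).$$

For a random vector $Z$, put

$$\mathsf v(Z)=\sup_{\|v\|=1}\mathrm{Var}(v^\top Z),\qquad \mathcal N(Z)^2=E\|Z\|^2+m\theta^2\mathsf v(Z).$$

Then $\mathcal N$ is a norm. Let $Z_1,\dots,Z_k$ and fold $i$ be mutually independent, and put $Y=\Gamma_k^{(i)}[Z_1,\dots,Z_k]$. Conditioning on the $Z_l$ gives

$$E\|Y\|^2\le\Big(\|\bar\Gamma_k\|^2+\frac{dV_k^2}m\Big)\prod_lE\|Z_l\|^2 .$$

The conditional mean $v^\top\bar\Gamma_k[Z_1,\dots,Z_k]$ is linear in each $Z_l$. The law of total variance and the Efron–Stein inequality therefore give

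$$\mathsf v(Y)\le\frac{V_k^2}m\prod_lE\|Z_l\|^2+\|\bar\Gamma_k\|^2\sum_l\mathsf v(Z_l)\prod_{l'\ne l}E\|Z_{l'}\|^2 .$$

Expanding the product $\prod_l\mathcal N(Z_l)^2$ now shows that

$$\mathcal N(Y)^2\le\{\|\bar\Gamma_k\|^2+(d/m+\theta^2)V_k^2\}\prod_l\mathcal N(Z_l)^2 .$$

By (2), $d/m\le C\theta^2$. Thus $\mathcal N(Y)\le g_k\prod_l\mathcal N(Z_l)$, where

$$g_0=C\theta,\qquad g_1=1-c_*,\qquad g_k=M^{k+1}\ \ (k\ge2),\qquad M=C\sqrt\ell.$$

*Step 2: a majorant.* The vector $\hat\delta_A$ uses only the folds in $A$, so the factors within each term of (3) are independent. By induction, $\mathcal N(\hat\delta_A)\le\alpha_{|A|}$, where

$$\alpha_j=\sum_{k=0}^Kg_k\sum_{j_1+\dots+j_k=j-1}\alpha_{j_1}\cdots\alpha_{j_k}$$

and the $j_l$ are positive integers. Put $\tau=1+c_*/2$ and $Q_j=\sum_{i\le j}\alpha_i\tau^i$. Then $Q_0=0$ and $Q_j\le\tau\sum_kg_kQ_{j-1}^k$.

Let $Q=8g_0/c_*$. Since $M^3Q=O(\ell^{-3/2})$,

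$$\tau g_0\le\frac{c_*Q}4,\qquad \tau g_1Q\le\Big(1-\frac{c_*}2\Big)Q,\qquad \tau\sum_{k\ge2}g_kQ^k\le4M^3Q^2\le\frac{c_*Q}4 .$$

Induction gives

$$\sum_{j\ge1}\alpha_j\tau^j\le Q\le C\theta.\tag{S6}$$

*Step 3: fluctuations.* By (S1), the multilinear map $(u_1,\dots,u_k)\mapsto a_k\prod_l(wu_l)$ has norm at most $M_k$ as a map into $L_8$, where $M_1=C$ and $M_k=M^k$ for $k\ge2$. For independent $Z_l$, put $\Phi=a_k\prod_l(wZ_l)$. Independence and the Efron–Stein inequality give

$$E\|\Phi\|_8^2\le M_k^2\prod_l\mathcal N(Z_l)^2,\qquad \mathrm{Var}\langle\Phi,\psi\rangle\le\frac{M_k^2\|\psi\|_2^2}{m\theta^2}\prod_l\mathcal N(Z_l)^2 .$$

Sum the square roots over the terms of (4). By (S6) and $\sum_{k\ge1}M_kQ^k\le C\theta$, this proves (S4).

*Step 4: the mean.* Independence gives $E\hat\delta_A=\delta_{|A|}$, where for all $j\ge1$

$$\delta_j=\sum_{k=0}^K\ \sum_{j_1+\dots+j_k=j-1}\bar\Gamma_k[\delta_{j_1},\dots,\delta_{j_k}].$$

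We have $\|\delta_j\|\le\alpha_j$, so $\delta=\sum_j\delta_j$ converges absolutely. Repeating Step 2 for this deterministic recursion, with $g_0$ replaced by $\|\bar\Gamma_0\|$, gives $\|\delta\|\le C\|S_h(\hat b_h)\|$.

Summing the recursion gives $\delta=\sum_k\bar\Gamma_k[\delta,\dots,\delta]$, which is the first claim in (S5). The function $\bar F_h$ consists of the terms in the expansion of $P_\delta$ with $j_1+\dots+j_k\le D$. By (S6), the other terms have total norm at most $\tau^{-D}\sum_kM_kQ^k$. This is at most $1/n$ for large $c_1$. ∎

### S3 Choice of the link

Put $r_h=\|\bar F_h-F\|_2$.

**Lemma 2.** $r_{\hat h}=O_p(e_y+t_y+\rho_y+1/n)$.

*Proof. Step 1: the pilot.* Let $(h,b^*)$ attain $e=e_y$. Since $S_h(b^*)=E[w^\top\{F-h(wb^*)\}]$, we have $\|S_h(b^*)\|\le Ce$. The stochastic score has second moment at most $Cd$. Put $\eta_0=\ell^2/n_y$. Projection does not increase the distance to $b^*$, so (S3) and Young's inequality show that the pilot iterates satisfy

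$$E\|b_t-b^*\|^2\le(1-c\eta_0)E\|b_{t-1}-b^*\|^2+C\eta_0e^2+C\eta_0^2d .$$

After at least $n_y/8$ steps,

$$E\|\hat b_h-b^*\|^2\le C(e^2+u^2),\qquad u^2=d\ell^2/n_y+n^{-2}=o(\theta^2).$$

Fix $\Lambda\ge1$. Outside an event of probability $C/\Lambda^2$, both $\|\hat b_h-b^*\|$ and $\|S_h(\hat b_h)\|$ are at most $\Lambda(e+u)$.

*Step 2: the best link.* If $h$ fails the check, then $\Lambda(e+u)>\theta/2$. For large $n$ this forces $e\ge u$, so $r_h\le C\Lambda e$.

If $h$ passes, take $\delta$ from Lemma 1 and put $b=\hat b_h+\delta$. Then $\|b\|\le R+1$. Taylor's theorem and (S1) give

$$\|h(wb)-P_\delta\|_2\le\iota:=(C\sqrt{K+1}\,\|\delta\|)^{K+1}.$$

By (S5), $\|S_h(b)\|\le C\iota$. Then (S3) gives $\|b-b^*\|\le C(e+\iota)$, and so $r_h\le C(e+\iota)+1/n$.

For fixed $K$, we have $\iota\le C_{\Lambda,K}(e+u)^{K+1}\le C_{\Lambda,K}(e+t_y+1/n)$. For $K=\ell$, the bound $\|\delta\|\le C\theta$ gives $\iota\le1/n$. In both cases,

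$$r_*:=\min_hr_h=O_p(e_y+t_y+1/n).$$

This completes the proof if the list has one element.

*Step 3: the tournament.* Fix any $h$, and put $\phi=\bar F_h-F$. Subtract from $\hat R_{h,j}$ the fold mean of $(y-F)^2$, which does not depend on $h$. The result is the fold mean of

$$\Xi=(\phi+\xi')(\phi+\xi'')-(y-F)(2\phi+\xi'+\xi''),$$

where $\xi',\xi''$ are independent copies of $\xi_h$.

Given $\xi',\xi''$, its mean is $\langle\phi+\xi',\phi+\xi''\rangle$. By (S4), this has expectation $r_h^2$ and variance at most $C(r_h^2+\theta^2)/m$. Hölder's inequality and independence give $E\Xi^2\le C(\|\phi\|_4^2+\theta^2)$. Also,

$$\|\phi\|_4\le\|\phi\|_2^{1/3}\|\phi\|_8^{2/3}\le Cr_h^{1/3}.$$

Thus $\hat R_{h,j}-\hat R_{h',j}$ has mean $r_h^2-r_{h'}^2$. Twice its standard deviation is at most

$$\frac{C(r_h^{1/3}+r_{h'}^{1/3}+\theta)}{\sqrt m}\le\frac{r_h^2+r_{h'}^2}4+C\Big(m^{-3/5}+\frac\theta{\sqrt m}\Big)\le\frac{r_h^2+r_{h'}^2}4+C\rho_y^2 .$$

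By the Chebyshev and Hoeffding inequalities, the median is within this distance of the mean for all pairs, except with probability $|\mathcal H_y|^2e^{-J/8}\to0$.

On that event, the criterion is at most $5r_*^2/4+C\rho_y^2$ at a link attaining $r_*$. At $\hat h$ it is at least $3r_{\hat h}^2/4-5r_*^2/4-C\rho_y^2$. Hence $r_{\hat h}\le C(r_*+\rho_y)$. ∎

### S4 Proof of Theorem 3

Write $F=F_U$, $G=G_U$, $\hat F=\bar F+\xi_y$ and $\hat G=\bar G+\xi_z$. Put $r_y=\|\bar F-F\|_2$ and $r_z=\|\bar G-G\|_2$. Given all training data except the final folds, $\xi_y$ and $\xi_z$ are independent and satisfy (S4). Therefore

$$\langle F-\hat F,G-\hat G\rangle=O_p\Big(r_yr_z+\frac{\ell^2r_z}{\sqrt{n_y}}+\frac{\ell^2r_y}{\sqrt{n_z}}+\frac{\ell^2\theta}{\sqrt{n_y}}\Big)=O_p(\epsilon_y\epsilon_z)+o_p(n^{-1/2}),\tag{S7}$$

by Lemma 2. Both fits are bounded in probability in $L_8$ and consistent in $L_2$. By interpolation they are consistent in $L_4$.

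For functions $\phi,\psi$ of $x_U$, let

$$Q_n(\phi,\psi)=\frac1N\sum_{\mathcal I_y\cup\mathcal I_z}\phi\psi+\frac1{n_y}\sum_{\mathcal I_y}(y-\phi)\psi+\frac1{n_z}\sum_{\mathcal I_z}(z-\psi)\phi .$$

Its expectation is $\langle F,G\rangle-\langle F-\phi,G-\psi\rangle$. Expanding (5) gives $\hat I=Q_n(\hat F,\hat G)-\hat\mu_f\hat\mu_g$.

By $L_4$ consistency, the conditional variance of $Q_n(\hat F,\hat G)-Q_n(F,G)$ is $o_p(1/n)$. Let $\tilde\mu_f,\tilde\mu_g$ be the mean estimates computed with $F,G$. The differences $\hat\mu_f-\tilde\mu_f$ and $\hat\mu_g-\tilde\mu_g$ have conditional mean zero and conditional variance $o_p(1/n)$. Moreover,

$$Q_n(F,G)-\tilde\mu_f\tilde\mu_g=I_n(U)-(\tilde\mu_f-Ey)(\tilde\mu_g-Ez)=I_n(U)+O_p(1/n).$$

Hence $\hat I=I_n(U)-\langle F-\hat F,G-\hat G\rangle+o_p(n^{-1/2})$, and (S7) gives the expansion.

The $\Delta_i$ are independent with common mean $I(U)/N$, and

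$$\sum_iE|\Delta_i-E\Delta_i|^k\le Cn^{1-k}\qquad(k=2,3,4).$$

Chebyshev's inequality gives $\sum_i(\Delta_i-E\Delta_i)^2=\sigma^2(U)+o_p(1/n)$. The Hölder and Markov inequalities, with consistency of the fits and of $\hat\mu_f,\hat\mu_g$, give $\sum_i(\hat\Delta_i-\Delta_i)^2=o_p(1/n)$. Also $\{\hat I-I(U)\}^2/N=o_p(1/n)$. The triangle inequality in $\mathbb R^N$ now gives $\hat\sigma^2=\sigma^2(U)+o_p(1/n)$.

The third-moment bound verifies Lyapunov's condition when $\liminf n\sigma^2(U)>0$, which proves normality. If instead $n\sigma^2(U)\to0$, then $I_n(U)-I(U)=o_p(n^{-1/2})$. Passing to subsequences also proves the remark about $\max(\hat\sigma,c/\sqrt n)$. ∎

### S5 Proof of Theorem 1

*Step 1: selection.* By independence of the blocks,

$$E[x_{[k]}y]=E\big[x_{[k]}\{f(\beta_0+x\beta)-f(\beta_0+x\beta-x_{[k]}\beta_{[k]})\}\big].$$

The Lipschitz bound, and (S3) with $w=(1,x)$, give

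$$c\|\beta_{[k]}\|\le\|E[x_{[k]}y]\|\le C\|\beta_{[k]}\|.$$

The same holds for $z$. Apply the Bernstein bound with $t=\log p+\ell$. With probability at least $1-4/n$, for every block with $\lambda_k\le1$, both sample means are within $\lambda_k/2$ of their expectations.

On this event, selected blocks have $q_k\ge c\lambda_k$ and unselected blocks have $q_k\le C\lambda_k$. The latter is automatic when $\lambda_k>1$. Thus $\mathcal W_0\subseteq\mathcal V\subseteq\mathcal W$. Furthermore,

$$c_1|U|\ell^{10}/n\le\sum_{k\notin\mathcal V}\lambda_k^2\le C\sum_kq_k^2\le C,$$

where $C$ does not depend on $c_1$. So (2) holds for large $c_1$. We now condition on such a set $U$.

*Step 2: the marginal links.* Put $W=x_{U^c}\beta_{U^c}$. Independence gives

$$F_U=f_U(\beta_0+x_U\beta_U),\qquad f_U(t)=Ef(t+W),\qquad f_U\in\mathcal L .$$

To bound the size of the net list, cut $[-\ell,\ell]$ into $O(\ell)$ intervals of small constant length. On each, a member of $\mathcal L$ is within $1/(4n)$ of its Taylor polynomial of degree $O(\ell)$. After the interval is rescaled to $[-1,1]$, the coefficients are bounded and can be rounded to precision $c/(n\ell)$. Keeping one member of $\mathcal L$ for each pattern of rounded coefficients gives a net of log-cardinality $O(\ell^3)$.

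Links in $\mathcal L$ grow at most linearly, and the index leaves $[-\ell,\ell]$ with probability at most $2e^{-c\ell^2}$. Hence $e_y\le C/n$ for the net list.

For the Gaussian list, replace the independent summands of $W$ one at a time by normal variables with the same variances. Since $f'''$ is bounded, this changes $f_U$ uniformly by at most

$$C\sum_{k\in\mathcal V}\|\beta_{[k]}\|^3\le C\max_k\lambda_k.$$

Since $f''$ is bounded, rounding the variance costs at most $C/n$.

In either case $\epsilon_y,\epsilon_z=o(n^{-1/4})$. Theorem 3 gives $\hat I=I_n(U)+o_p(n^{-1/2})$ and the normal limit around $I(U)$.

*Step 3: the unselected blocks.* We use a resampling identity of the kind in Chatterjee (2008). Let $x'$ be an independent copy of $x$. Form $x^t$ by keeping $x_U$, keeping each block in $\mathcal V$ independently with probability $t$, and taking the other blocks from $x'$. The polynomial $H(t)=E[f^*(x)g^*(x^t)]$ satisfies $H(1)-H(0)=I^*-I(U)$.

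For $k\in\mathcal V$, put $X_k=x_{[k]}\beta_{[k]}$, $Y_k=x_{[k]}\gamma_{[k]}$ and $Y_k'=x'_{[k]}\gamma_{[k]}$. Let $u_k,v_k$ be the indices $\beta_0+x\beta$ and $\gamma_0+x^t\gamma$ with block $k$ omitted. They are independent of $(X_k,Y_k,Y_k')$. Differentiating the Bernoulli probabilities gives

$$H'(t)=\sum_{k\in\mathcal V}E\big[\{f(u_k+X_k)-f(u_k)\}\{g(v_k+Y_k)-g(v_k+Y_k')\}\big].$$

We may subtract $f(u_k)$ here because the second factor has mean zero given $(u_k,v_k)$.

Since $f'$ and $g'$ are bounded and Lipschitz, the $k$th term equals

$$\kappa_kE[f'(u_k)g'(v_k)]+O(\pi_kq_k).$$

Restoring block $k$ inside $f'$ and $g'$ changes it by another $O(\pi_kq_k)$. Integrating over $t$ gives

$$I^*-I(U)=c_U\sum_{k\in\mathcal V}\kappa_k+O\Big(\sum_{k\in\mathcal V}\pi_kq_k\Big),\qquad c_U=\int_0^1E[f'(\beta_0+x\beta)g'(\gamma_0+x^t\gamma)]\,dt .$$

This proves (7). Finally, $|\kappa_k|\le C_0\pi_k$ and $q_k\le C_0$, so $|I^*-I(U)|\le C\mathcal E$ on the event of Step 1. The remaining claims follow. ∎

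### S6 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Apply Theorem 3 with $U=[p]$. Taking $b=(\beta_0,\beta_{T_y})$ gives $e_y\le C\|\beta_{T_y^c}\|$, and $\rho_y=0$. The same holds for $z$, which proves (8).

For the lasso rule, put $\lambda=\sqrt{\log p/n_y}$. Then

$$|T_y|\le s_\beta+\|\hat\beta-\beta\|^2/\lambda^2=O_p(s_\beta),\qquad \|\beta_{T_y^c}\|\le\|\hat\beta-\beta\|+\sqrt{s_\beta}\,\lambda=O_p(\sqrt{s_\beta}\,\lambda).$$

Thus (2) holds with probability tending to one, and $t_y=O_p(\sqrt{s_\beta}\,\lambda+\ell^2/n_y)$. The same bounds hold for $z$. The cross terms in (8) are $O_p(\ell^{-7/2}n^{-1/2}+\ell^4/n)=o_p(n^{-1/2})$. ∎

*Corollary 1.* Write $x\beta=x_Ub+W$ and $x\gamma=x_Ub'+W'$, where $(W,W')$ is centered Gaussian and independent of $x_U$. Assumptions 1 and 3 give $\|b\|,\|b'\|\le C_0^2$ and $EW^2,EW'^2\le C_0^3$. As in Step 2 above, $e_y,e_z\le C/n$, so $\hat I=I_n(U)+o_p(n^{-1/2})$.

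For functions with bounded continuous derivatives, the Gaussian covariance identity states that

$$\mathrm{Cov}\{\phi(W),\psi(W')\}=\mathrm{Cov}(W,W')\int_0^1E\big[\phi'(W)\psi'(tW'+\sqrt{1-t^2}\,W'')\big]dt,$$

where $W''$ is an independent copy of $W'$. Apply it conditionally on $x_U$ to $I^*-I(U)=E\,\mathrm{Cov}(f^*,g^*\mid x_U)$. ∎

### S7 Proof of Theorem 4

We use Le Cam's bound. If two laws or mixtures are within total variation $1/2$ and their values of $I^*$ differ by $s$, then every estimator errs by at least $s/2$ with probability at least $1/4$ under some member. Let $\mathbf e_j$ denote the coordinate vectors.

*The term $n^{-1/2}$.* Suppose $n=n_y$, and use independent standard normal errors. Take $\gamma=\mathbf e_2$, and compare $\beta=\mathbf e_1$ with $\beta=\mathbf e_1+s\mathbf e_2$, where $s=1/(2\sqrt n)$. Since $\lambda_2\to0$, block 2 is not weak, so both models have $\mathcal E=0$. Their values of $I^*$ differ by $s$, and the Kullback–Leibler divergence is $n_ys^2=1/4$. Pinsker's inequality completes this case.

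*The term $r$.* We use a random-sign mixture, as in lower bounds for explained variance (Verzelen and Gassiat, 2018). Put $p'=p-2$ and $a^2=r/2$. With independent standard normal errors $\varepsilon,\varepsilon'$, let

$$y=x_1+a\zeta+\varepsilon,\qquad z=x_2+a\zeta+\varepsilon'.$$

Under $P_0$, let $\zeta\sim N(0,1)$ be independent of everything else. Then $I^*=\mathcal E=0$. Under $P_v$, for $v\in\{\pm1\}^{p'}$, let $\zeta=\zeta_v:=\sum_jv_jx_{j+2}/\sqrt{p'}$. Then $I^*=a^2$ and $\mathcal E\le2a^2=r$. All these models belong to $\mathcal P(r)$.

Suppose individual $i$ has $k_i\in\{1,2\}$ recorded traits. Let $Z_i$ be the standardized sum of the recorded entries of $(y-x_1,z-x_2)$. Under $P_v$, its correlation with $\zeta_v$ is $\varrho_i$, where

$$\varrho_i^2=\frac{k_ia^2}{1+k_ia^2}\le\frac12 .$$

When $k_i=2$, the difference of the two entries is independent noise under every model. By Mehler's formula, the likelihood ratio of this individual is $\sum_{j\ge0}\varrho_i^jH_j(\zeta_v)H_j(Z_i)$, where $H_j$ are the orthonormal Hermite polynomials.

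Under $P_0$, the product of the ratios for $v$ and $v'$ therefore has mean $(1-\varrho_i^2t)^{-1}$, where $t=v^\top v'/p'$. Since $\sum_i\varrho_i^2\le4a^2n_{\max}$, the uniform mixture of the $P_v$ satisfies

$$1+\chi^2=E_{v,v'}\prod_i(1-\varrho_i^2t)^{-1}\le E\exp(8a^2n_{\max}|t|).$$

The variable $\sqrt{p'}\,t$ is sub-Gaussian with an absolute constant, and $8a^2n_{\max}/\sqrt{p'}\le6c$. For small $c$, the right side is at most 2, so the total variation distance is at most $1/2$. Combining the two cases proves the theorem. ∎
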